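# Virtuous Smoothing without Strict Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lee and Skipper smooth root-like univariate concave functions by $C^2$ concave underestimators that are exact at $0$ and beyond a threshold $\delta$. They proposed extending this theory to two-variable polyhedra. For a continuous concave $f$ on a polytope, we ask whether, for every $\delta>0$, there is a smooth concave underestimator that is exact wherever each slack is $0$ or at least $\delta$. We allow $f$ to have *flats*, that is, maximal convex sets on which it is affine. We obtain:

(i) on polygons, an explicit necessary and sufficient condition for class $C^2$, which includes a curvature condition where flats meet the boundary;

(ii) for $2\le k\le\infty$, a local-to-global principle for concave $C^k$ interpolation on compact sets, with no nondegeneracy assumption on Hessians;

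(iii) in every dimension and for $2\le k\le\infty$, a necessary and sufficient condition, tested one flat at a time, for $C^k$ smoothings that extend to concave $C^k$ functions on $\mathbb R^n$;

(iv) for every odd $k$, a semialgebraic function, analytic on each open face of a rectangle, that is smoothable in class $C^k$ but not in class $C^{k+1}$.

## 1. Introduction

### 1.1. Motivation

Global-optimization solvers pass subproblems to nonlinear solvers that expect two continuous derivatives. Roots and entropies lack them on the boundaries of their domains. A useful replacement for such a concave function should stay concave, so that the usual relaxations apply. It should underestimate, so that lower bounds stay valid. It should also be exact when a variable is switched off, and when that variable is safely positive.

In several variables, many functions of interest are affine along segments. This happens for all perspective functions, including relative entropy. If a concave underestimator is exact at both ends of such a segment, it must be exact along all of it. Thus information from the interior is carried to the singular boundary. Moreover, there is no curvature along the segment to absorb the errors made by a partition of unity. These two effects are our subject.

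### 1.2. Prior work

D'Ambrosio, Fampa, Lee and Vigerske [4] smoothed the square root by a cubic near zero. Lee and Skipper [9] and Xu, Lee and Skipper [12] gave conditions under which this construction is concave and underestimates. The last paragraph of [12] suggests treating functions on a two-variable polyhedron that are nondifferentiable on part of its boundary. The precise formulation below is ours.

The closest work in convex analysis is the following.

- Ghomi [6] and Yan [13] glue and extend smooth convex functions using positive definite Hessians.
- Azagra [1] glues convex approximations by smooth maxima. We use this device repeatedly.
- Azagra and Mudarra [2] characterize the values and gradients of $C^1$ convex functions on compact sets. See [10] for a recent sharpening, and [5] for finiteness principles under strong convexity.
- Azagra and Mudarra [3] solve the $C^\infty$ convex extension problem on compact *convex* sets. They point out that on other sets, convex extension is not a local problem.

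Our Corollary 3.5 locates this nonlocality. Apart from the first-order conditions of [2], it occurs only along flats.

### 1.3. Definition of $\delta$-smoothing on a polytope

Let $P=\{x\in\mathbb R^n: s_i(x)\ge0\text{ for all }i\}$ be a full-dimensional polytope, with one affine slack $s_i$ per facet. Throughout, $f:P\to\mathbb R$ is continuous and concave. Put
$$E_\delta:=\{x\in P:\ s_i(x)\in\{0\}\cup[\delta,+\infty)\text{ for all }i\}.$$
A function is $C^k$ on $P$ if its derivatives through order $k$ extend continuously from the interior.

**Definition 1.1.** A $C^k$ *$\delta$-smoothing* of $f$ is a concave $C^k$ function $g$ on $P$, with $g\le f$ on $P$ and $g=f$ on $E_\delta$. It is *global* if it is the restriction of a concave $C^k$ function on $\mathbb R^n$. We call $f$ (globally) *$C^k$-smoothable* if it has such a smoothing for every $\delta>0$.

The sets $E_\delta$ increase to $P$ as $\delta\downarrow0$. So only small $\delta$ matter, and we always assume that $E_{2\delta}$ contains the vertices.

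An *open face* is the relative interior of a face, where $P$ counts as a face. For a face $\Psi$, let $t_\Psi$ be the sum of the slacks that vanish on $\Psi$. Note that $E_\delta\setminus\Psi$ is compact. We write $T_xh:=h(x)+\nabla h(x)\cdot(\,\cdot-x)$.

We use the smooth minimum $m_\varepsilon(a,b):=\frac12(a+b-\rho_\varepsilon(a-b))$, where $\rho_\varepsilon$ is smooth, even and convex, and $\rho_\varepsilon(s)=|s|$ for $|s|\ge\varepsilon$. It is concave, and its partial derivatives are nonnegative with sum $1$. Also, $m_\varepsilon(a,b)\le\min(a,b)$, with equality when $|a-b|\ge\varepsilon$.

In §2, we describe the set on which all smoothings must equal $f$. In §3, we prove the local-to-global principle (Theorem 3.4) and characterize global $C^k$-smoothability for $k\ge2$ (Theorem 3.7). In §4, we determine explicitly which continuous concave functions on a polygon are $C^2$-smoothable (Theorem 4.2). In §5, we indicate what remains open.

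## 2. General behavior of $\delta$-smoothings

In §2.1, we collect first-order facts. In §2.2, we use them to partition $P$ into flats.

### 2.1. Directional derivatives

For a feasible direction $d$ at $z\in P$, let $f'(z;d)\in(-\infty,+\infty]$ be the one-sided directional derivative. Put
$$\tau_z(x):=f(z)+f'(z;x-z)\ \ge\ f(x)\qquad(x\in P).$$
We call $f$ *additive at $z$* if $f'(z;d+d')=f'(z;d)+f'(z;d')$ for all feasible $d,d'$.

**Proposition 2.1.** *If $f$ is $C^1$-smoothable, then it is additive at every point.*

*Proof.* Let $g_\delta$ be a $C^1$ $\delta$-smoothing, and let $z+\lambda d\in P$ with $\lambda>0$. For small $\delta$, both $z$ and $z+\lambda d$ lie in $E_\delta$. Hence
$$\frac{f(z+\lambda d)-f(z)}{\lambda}\le\nabla g_\delta(z)\cdot d\le f'(z;d).$$
So $f'(z;\cdot)$ is the pointwise limit of the linear functions $d\mapsto\nabla g_\delta(z)\cdot d$. ∎

**Lemma 2.2.** *Let $z$ lie in a face $\Psi$, and let $h$ be $C^1$ near $z$. Suppose that*

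- *$h(z)=f(z)$, and $h\le f$ on $\Psi$ near $z$;*
- *$T_zh<\tau_z$ on $P\setminus\Psi$.*

*Then $h\le f$ on $P$ near $z$.*

*Proof.* Otherwise there are $x_j\to z$ in $P\setminus\Psi$ with $h(x_j)>f(x_j)$. Write $x_j=y_j+\lambda_j(v_j-y_j)$, where $y_j\in\Psi$, $0<\lambda_j\le1$, and $v_j$ is in the convex hull of the vertices outside $\Psi$. We may assume that $v_j\to v\notin\Psi$. Because $t_\Psi(x_j)=\lambda_jt_\Psi(v_j)$, we have $\lambda_j\to0$ and $y_j\to z$. For fixed $\lambda\in(0,1)$ and large $j$, concavity gives
$$\frac{h(x_j)-h(y_j)}{\lambda_j}>\frac{f(x_j)-f(y_j)}{\lambda_j}\ge\frac{f(y_j+\lambda(v_j-y_j))-f(y_j)}{\lambda}.$$
Letting $j\to\infty$ and then $\lambda\to0$ gives $T_zh(v)\ge\tau_z(v)$, a contradiction. ∎

### 2.2. Flats and leaves

In this subsection, $f$ is additive at every point. A *flat* is a maximal convex subset of $P$ on which $f$ is affine. It may be a single point.

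**Lemma 2.3.**

(a) *The flats are compact and partition $P$. All points $z$ of a flat $C$ have the same $\tau_z=:\tau_C$, and $C=\{f=\tau_C\}$. The function $\tau_C$ is affine on a face $\Omega\supseteq C$ and is $+\infty$ elsewhere.*

(b) *If $\Psi$ is a face with $C\cap E_\delta\subseteq\Psi\subseteq\Omega$, then there is an affine $\ell$ with $\ell\le\tau_C$ on $P$, $\ell=\tau_C$ on $\Psi$, and $\ell>f$ on $E_\delta\setminus\Psi$.*

*Proof.* By additivity, $\tau_z$ preserves convex combinations. So $\{\tau_z<\infty\}$ is a face, and $\tau_z$ is affine on it.

Next, $f$ is affine on $[z,z']$ exactly when $\tau_z(z')=f(z')$. In that case,
$$f(z'+\lambda(x-z'))\le\tau_z(z'+\lambda(x-z'))=(1-\lambda)f(z')+\lambda\tau_z(x)$$
for $x\in P$ and $0<\lambda<1$. So $\tau_{z'}\le\tau_z$, and symmetry gives equality. Thus $f$ is affine on $[z,z']$ if and only if $\tau_z=\tau_{z'}$. The classes of this equivalence relation are the compact convex sets $\{f=\tau_z\}$, which proves (a).

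For (b), extend $\tau_C|_\Omega$ to an affine $\ell_0$. As $j\to\infty$, the functions $\ell_0+jt_\Omega$ increase to $\tau_C$, which exceeds $f$ on the compact set $E_\delta\setminus\Psi$. Take $j$ large. ∎

The *leaves* for $\delta$ are the nonempty sets $\operatorname{conv}(C\cap E_\delta)$, where $C$ is a flat. Let $R_\delta$ be their union. A concave function that is at least $f$ on $E_\delta$ is at least $f$ on $R_\delta$. In particular, every $\delta$-smoothing equals $f$ on $R_\delta$.

**Lemma 2.4.** *The set $R_\delta$ is compact. For each $x\in P\setminus R_\delta$, there is an affine $\ell$ with $\ell>f$ on $R_\delta$ and $\ell(x)<f(x)$.*

*Proof.* Let $\hat f(x)$ be the maximum of $\sum\lambda_if(e_i)$ over convex combinations $x=\sum\lambda_ie_i$ with $e_i\in E_\delta$. Then $\hat f$ is concave and upper semicontinuous, and $\hat f\le f$. Equality at $x$ holds exactly when $x$ is a convex combination of points of $E_\delta$ in one flat. So $R_\delta=\{\hat f\ge f\}$ is closed. For $x\notin R_\delta$, strictly separate $(x,f(x))$ from the hypograph of $\hat f$. ∎

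## 3. From local to global

Throughout this section, $2\le k\le\infty$. In §3.1, we show that it suffices to work near the union of the leaves. In §3.2, we show that it suffices to work near one leaf at a time. In §3.3, we apply this to polytopes.

### 3.1. Local solutions

Let $R\subseteq P$ be any compact set partitioned into convex sets, again called leaves. Write $[x]$ for the leaf of $x$, and let $\varphi:R\to\mathbb R$. The ambient space $X$ is either $\mathbb R^n$ or $P$. Everything in §§3.1–3.2 also holds without an upper obstacle: take $X=\mathbb R^n$ and omit all references to $f$ and $P$.

**Definition 3.1.** A *local solution* is a $C^k$ function $h$ on an open subset $W$ of $X$ such that

- $\nabla^2h\preceq0$ on $W$, and $h\le f$ on $W\cap P$;
- for each $x\in W\cap R$, we have $T_xh\ge\varphi$ on $R$, with equality exactly on $[x]$.

In particular, $h=\varphi$ on $W\cap R$.

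**Lemma 3.2.** *Let $h$ be a local solution on $W\supseteq R$. Suppose that for each $x\in P\setminus R$, some affine $\ell$ has $\ell>\varphi$ on $R$ and $\ell(x)<f(x)$. Then there is a concave $C^k$ function $g$ on $X$, with $g=h$ near $R$ and $g\le f$ on $P$.*

*Proof.* We claim that for each $x\notin R$ close to $R$, some affine $\ell$ has $\ell>\varphi$ on $R$ and $\ell(x)<h(x)$.

Fix $x_0\in R$ and a convex open $U$ with $[x_0]\subseteq U\subseteq W$. For $x$ near $x_0$, compactness gives $T_xh>\varphi$ on $R\setminus U$, and concavity gives $T_xh\ge\varphi$ on $R\cap U$. If equality holds at some $z$, then $T_xh\ge T_zh$ on $X$. So $T_zh(x)=h(x)$, and by symmetry $T_xh=T_zh$. Hence the set where $T_xh=\varphi$ is empty or is a compact leaf. Choose an affine function that is positive on this set and negative at $x$. Adding a small positive multiple of it to $T_xh$ proves the claim.

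Let $N\subseteq W$ be a small compact neighborhood of $R$ in $X$. By compactness, there are finitely many affine $\ell_j$, all exceeding $\varphi$ on $R$, whose minimum is below $h$ on $\partial N$ and below $f$ on $P\setminus\operatorname{int}N$. For large $\beta$, the smooth concave function $A:=-\beta^{-1}\log\sum_je^{-\beta\ell_j}$ satisfies the same three strict inequalities. For small $\varepsilon$, take $g:=m_\varepsilon(h,A)$ on $N$, and $g:=A$ elsewhere. ∎

### 3.2. Gluing in the gradient variable

A cutoff in the variable $x$ can destroy concavity. We instead use a cutoff in the gradient, and we minimize over tangent planes, as in Hopf's formula [7].

**Lemma 3.3.** *Let $h_1,h_2$ be $C^k$, with negative semidefinite Hessians, on an open $W\subseteq\mathbb R^n$. Suppose that $h_1=h_2$ on a compact $Z\subseteq W$. Let $\theta:\mathbb R^n\to[0,\frac12]$ be smooth with compact support. Then near $Z$ there is a $C^k$ function $b\le\max(h_1,h_2)$, with $\nabla^2b\preceq0$, such that:*

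(a) *if $h_1(x)=h_2(x)$, then $T_xb$ is a convex combination of $T_xh_1$ and $T_xh_2$;*

(b) *if $z\in Z$ and $\theta$ is a constant $\theta_0$ near $\nabla h_1(z)$, then $b=(1-\theta_0)h_1+\theta_0h_2$ near $z$.*

*Proof.* Put $D:=h_2-h_1$. Choose $\rho,\beta>0$ so that for each $z\in Z$, the closed ball $B(z,5\rho)$ lies in $W$ and $\|\nabla^2h_1\|\le\beta$ on it. We work on the neighborhood of $Z$ given by
$$\operatorname{dist}(x,Z)<\rho,\qquad 2|D(x)|\,\|\nabla\theta\|_\infty<\rho,\qquad 2\beta|D(x)|\,\|\nabla^2\theta\|_\infty<1.$$
By the contraction principle, the equation
$$y=x+2D(x)\,\nabla\theta(\nabla h_1(y))\tag{3.1}$$
has a unique solution $y(x)$ in $B(x,\rho)$. By the implicit function theorem, $y(\cdot)$ is $C^{k-1}$. Define
$$\Lambda(x,y):=\tfrac12T_yh_1(x)+\tfrac12h_1(x)+\theta(\nabla h_1(y))D(x),\qquad b(x):=\Lambda(x,y(x)).$$
Because $0\le\theta\le\frac12$, each $\Lambda(\cdot,y)$ has a negative semidefinite Hessian.

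We claim that $y=y(x)$ minimizes $\Lambda(x,\cdot)$ on $B(x,2\rho)$. Take $y'$ in this ball, and put $p:=\nabla h_1(y)$ and $p':=\nabla h_1(y')$. We use the standard cocoercivity argument [11, Theorem 2.1.5]. The point $w:=y+(p-p')/\beta$ lies in $B(z,5\rho)$, where $z\in Z$ is nearest to $x$. So
$$T_{y'}h_1(w)\ge h_1(w)\ge T_yh_1(w)-\frac{|p-p'|^2}{2\beta}.$$
The function $T_{y'}h_1-T_yh_1$ is affine with gradient $p'-p$. Hence
$$T_{y'}h_1(x)-T_yh_1(x)\ge\frac{|p-p'|^2}{2\beta}+(p'-p)\cdot(x-y).$$
With (3.1) and the bound on $|D(x)|$, this gives
$$\Lambda(x,y')-\Lambda(x,y)\ge\frac{|p-p'|^2}{4\beta}+D(x)\big[\theta(p')-\theta(p)-\nabla\theta(p)\cdot(p'-p)\big]\ge0,$$
as claimed.

Therefore $b\le\Lambda(\cdot,y(x))$ near $x$, with equality at $x$. As $b$ is at least $C^1$, it follows that
$$\nabla b(x)=\tfrac12\nabla h_1(y(x))+\tfrac12\nabla h_1(x)+\theta(\nabla h_1(y(x)))\nabla D(x).$$
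The right side is $C^{k-1}$, so $b$ is $C^k$. The same comparison gives $\nabla^2b\preceq0$. Also, $b(x)\le\Lambda(x,x)\le\max(h_1,h_2)(x)$. Finally, in both (a) and (b), equation (3.1) is solved by $y=x$. ∎

**Theorem 3.4.** *Let $X=\mathbb R^n$ and $2\le k\le\infty$. If each leaf lies in the domain of a local solution, then $R$ lies in the domain of a local solution. Its gradient at each $x\in R$ is a convex combination of the gradients at $x$ of the given local solutions.*

*Proof.* The function $\varphi$ is continuous, because it agrees locally with local solutions. Suppose that $x_j\to x$, $x_j'\to x'$ and $[x_j]=[x_j']$. For a local solution $h$ near $x$, passing to the limit in $T_{x_j}h(x_j')=\varphi(x_j')$ gives $x'\in[x]$. So the partition defines a closed equivalence relation, and the space of leaves is compact Hausdorff. Also, the leaves contained in a given open set form an open subset of that space.

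Thus $R$ is a finite union of compact unions of leaves, each lying in the domain of a local solution. By induction, it suffices to treat $S=S_1\cup S_2$, where $S_i$ is a compact union of leaves in the domain $W_i$ of a local solution $h_i$.

By Urysohn's lemma in the space of leaves, there is a continuous $\sigma:S\to[0,1]$, constant on leaves, that is $0$ on leaves not contained in $W_2$ and $1$ on leaves not contained in $W_1$. Then
$$\{\sigma<1\}\subseteq W_1,\qquad\{\sigma>0\}\subseteq W_2,$$
and $h_1=h_2=\varphi$ on $Z:=\{\frac14\le\sigma\le\frac34\}$.

The gradient of a local solution separates leaves. Indeed, two parallel planes that majorize and touch $\varphi$ coincide. So we can choose $\theta$ equal to $0$ near $\nabla h_1(\{\sigma=\frac14\})$ and equal to $\frac12$ near $\nabla h_1(\{\sigma=\frac12\})$. Lemma 3.3 gives a function $b_1$ near $Z$, which is a local solution by part (a). By part (b), it equals $h_1$ near $\{\sigma=\frac14\}$ and $\frac12(h_1+h_2)$ near $\{\sigma=\frac12\}$.

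Exchanging $h_1$ and $h_2$ gives a local solution $b_2$ that equals $\frac12(h_1+h_2)$ near $\{\sigma=\frac12\}$ and $h_2$ near $\{\sigma=\frac34\}$. Use $h_1,b_1,b_2,h_2$ near the preimages under $\sigma$ of the four closed quarters of $[0,1]$, in this order. On sufficiently small neighborhoods of these compact sets, the definitions agree wherever they overlap. ∎

**Corollary 3.5.** *Let $K\subseteq\mathbb R^n$ be compact, $\varphi:K\to\mathbb R$, $\xi:K\to\mathbb R^n$, and $2\le k\le\infty$. There is a concave $g\in C^k(\mathbb R^n)$ with $(g,\nabla g)=(\varphi,\xi)$ on $K$ if and only if*

- *$\varphi(y)\le\varphi(x)+\xi(x)\cdot(y-x)$ for all $x,y\in K$, with equality only if $\xi(x)=\xi(y)$;*
- *for each $p\in\xi(K)$, there is a concave $C^k$ function $h$ on an open convex $U\supseteq\xi^{-1}(p)$, with $(h,\nabla h)=(\varphi,\xi)$ on $U\cap K$.*

*Proof.* Necessity is clear. Conversely, the second condition makes $\varphi$ and $\xi$ continuous. By the first, the plane $\varphi(x)+\xi(x)\cdot(\,\cdot-x)$ depends only on $p=\xi(x)$. Call it $\ell_p$. On $L_p:=\operatorname{conv}\xi^{-1}(p)$, we have $\ell_q>\ell_p$ for $q\ne p$, so these sets are disjoint.

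Take the $L_p$ as leaves, with $\varphi:=\ell_p$ on $L_p$. By Carathéodory's theorem and the continuity of $\xi$, their union is compact, and every leaf $L_q$ passing close enough to $L_p$ lies in $U$. For such $q$, we have $h\le\ell_q$ on $U$, with equality on $\xi^{-1}(q)$ and hence on $L_q$. So $h$ is a local solution near $L_p$. Apply Theorem 3.4 and Lemma 3.2 without an obstacle. ∎

### 3.3. Polytopes of any dimension

We return to the leaves of §2.2, and take $R=R_{2\delta}$ and $\varphi=f$.

**Lemma 3.6.** *Let $f$ be additive at every point. Let $h$ be $C^k$ on an open $W\subseteq X$, with $\nabla^2h\preceq0$, with $h\le f$ on $W\cap P$, and with*
$$T_xh\ge f\ \text{ on }E_\delta\qquad\text{for all }x\in W\cap R_{2\delta}.\tag{3.2}$$
*Then $h$ is a local solution.*

*Proof.* Let $x\in W\cap R_{2\delta}$. By (3.2), $T_xh\ge f$ on $R_{2\delta}$. So $h(x)=f(x)$, and $h\le f$ gives $T_xh\le\tau_x$. Hence $T_xh=f$ on $[x]$.

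Suppose that $T_xh(z)=f(z)$ for some $z\in R_{2\delta}$. Then equality also holds at some $e'\in[z]\cap E_{2\delta}$. Pick $e\in[x]\cap E_{2\delta}$. The midpoint of $e$ and $e'$ lies in $E_\delta$, so by (3.2) the value of $f$ there is at most $\frac12(f(e)+f(e'))$. Thus $f$ is affine on $[e,e']$, and $[z]=[x]$. ∎

**Theorem 3.7.** *Let $f$ be continuous and concave on a polytope $P$, and let $2\le k\le\infty$. Then $f$ is globally $C^k$-smoothable if and only if both of the following hold.*

- **(A)** *$f$ is additive at every point.*
- **(F)** *Let $C$ be any flat, $\Psi$ the smallest face containing $C$, and $\delta>0$. Then there is a concave $C^k$ function $H$ on a convex open neighborhood $U$ of $C$ in $\operatorname{aff}\Psi$, with $H\le f$ on $U\cap P$ and $H=f$ on $U\cap E_\delta$.*

*Proof.* Necessity follows from Proposition 2.1 and by restricting a global smoothing.

For sufficiency, fix $\delta$ and a leaf $L=\operatorname{conv}(C\cap E_{2\delta})$. The flat $C$ contains a point $w$ of the relative interior of $\Psi$. Take $H$ from (F), for some $\delta'\le\delta$ with $w\in E_{\delta'}$. Near $w$ we have $H\le\tau_C$, with equality at $w$, so $\tau_C|_\Psi$ is the tangent plane of $H$ at $w$. As $H=\tau_C$ on $L$, it is also the tangent plane at every point of $L$.

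Take the function from Lemma 2.3(b), and subtract a small positive multiple of $t_\Psi$. This gives an affine $\ell$ with
$$\ell=\tau_C\text{ on }\Psi,\qquad\ell<\tau_C\text{ on }P\setminus\Psi,\qquad\ell>f\text{ on }E_\delta\setminus C.$$
Let $\pi$ be an affine projection onto $\operatorname{aff}\Psi$. Choose a convex open $V\supseteq C$ with $\pi(V)\subseteq U$ and $V\cap E_\delta\subseteq\Psi$. On $V$, put
$$h:=H\circ\pi+\ell-\ell\circ\pi.$$
Then $h$ is concave, and $T_zh=\ell$ for $z\in L$. By Lemma 2.2, $h\le f$ on $P$ near $L$. For $x$ near $L$, we have $T_xh>f$ on $E_\delta\setminus V$ by compactness, and $T_xh\ge h=f$ on $E_\delta\cap V$ by concavity.

By Lemma 3.6, $h$ is a local solution near $L$. Theorem 3.4, with Lemmas 2.4 and 3.2, now gives a global $2\delta$-smoothing. ∎

No compatibility between different flats is required in (F). The condition holds at $C$ whenever $f|_\Psi$ extends to a concave $C^k$ function near $C$ in $\operatorname{aff}\Psi$. So, if $f$ is $C^k$ on each open face, only flats that meet more than one open face need attention.

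**Example 3.8.** Let $f(x):=-\sum_ix_i\log\big(x_i/\sum_jx_j\big)$ on $\{x\ge0:1\le\sum_jx_j\le2\}$. The flats are the radial segments. The derivative $f'(z;d)$ is $+\infty$ if $d$ increases a zero coordinate of $z$, and it is linear on the other feasible directions. So (A) holds. Near each flat, $f$ is concave and analytic in the coordinates that are positive there. So (F) holds, and $f$ is globally $C^\infty$-smoothable in every dimension. ◇

## 4. Twice-differentiable smoothing on polygons

In the plane, we can decide $C^2$-smoothability even when $f$ is singular at the ends of its flats. In §4.1, we construct the replacement for $f$ near an edge. In §4.2, we prove the characterization, and in §4.3, we examine its curvature condition.

### 4.1. Averaging ruled functions

Use coordinates $x=(y,t)$. Let $J=[y_-,y_+]$ and $0<\eta_1<\eta_2$. Let $h\in C^2(J)$ be concave, and let $u\in C^2(J\times[\eta_1,\eta_2])$ be concave in $y$. Extend $h$ and each $u(\cdot,\eta)$ to $C^2$ functions on $\mathbb R$ as follows: the second derivative at $y\notin J$ is its value at the nearest end of $J$, minus $\operatorname{dist}(y,J)$. The extensions take every real slope.

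For $\eta\in[\eta_1,\eta_2]$, a *ruling* of slope $p$ is a segment from $(y_0,0)$ to $(y_1,\eta)$ with $h'(y_0)=u_y(y_1,\eta)=p$. For $0\le t\le\eta$ and $\lambda:=t/\eta$, put
$$r_\eta(y,t):=\max\{(1-\lambda)h(y_0)+\lambda u(y_1,\eta):\ (1-\lambda)y_0+\lambda y_1=y\}.$$
For $\eta\le t\le\eta_2$, put $r_\eta:=u$. Fix a continuous probability density $\nu$ with compact support in $(\eta_1,\eta_2)$, and define
$$H:=\int r_\eta\,\nu(\eta)\,d\eta.$$
Then $H=u$ near $t=\eta_2$. For $t<\eta$, the slices of the hypograph of $r_\eta$ are planar Minkowski sums, whose smoothness was studied by Kiselman [8]. The average removes the crease at $t=\eta$.

**Lemma 4.1.**

(a) *Every $x=(y,t)$ with $0\le t\le\eta$ lies on a ruling. Its slope $p_\eta(x)$ is unique, is continuous in $(x,\eta)$, and lies between $h'(y)$ and $u_y(y,\eta)$.*

(b) *On this strip, $r_\eta$ is concave and $C^1$. It is affine along each ruling, with a constant tangent plane whose $y$-slope is the slope of the ruling.*

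(c) *$H$ is $C^2$ on $(y_-,y_+)\times[0,\eta_2)$, provided that every ruling with $y_0\in(y_-,y_+)$ satisfies*
$$u_{yy}(y_1,\eta)=0\ \Longrightarrow\ h''(y_0)=0.\tag{4.1}$$

*Proof.* For $0<\lambda<1$, maximizers exist, and they are exactly the rulings through $x$. For $\lambda\in\{0,1\}$, rulings exist because every slope is taken. Rulings of different slopes are strictly ordered at both ends, so they are disjoint. Because $y$ lies between $y_0$ and $y_1$, the slope lies between $h'(y)$ and $u_y(y,\eta)$. Hence $p,y_0,y_1$ are locally bounded. Limits of rulings are rulings, and (a) follows.

Let $q$ be the plane with $y$-slope $p$ that matches $h$ and $u$ at the ends of a ruling. It majorizes $h$ and $u(\cdot,\eta)$. So it majorizes $r_\eta$, with equality on the ruling. As $q$ depends only on $(p,\eta)$, and continuously, we get (b).

For (c), put $a:=-h''(y_0)$, $b:=-u_{yy}(y_1,\eta)$ and $\gamma:=(y_1-y_0)/\eta$. We claim that for $0<t<\eta$,
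$$\nabla^2r_\eta=-\kappa\begin{pmatrix}1&-\gamma\\-\gamma&\gamma^2\end{pmatrix},\qquad\kappa:=\frac{ab}{(1-\lambda)b+\lambda a},\tag{4.2}$$
where $\kappa:=0$ if $ab=0$. When $a,b>0$, differentiating $y=(1-\lambda)y_0+\lambda y_1$ gives $dp=-\kappa(dy-\gamma\,dt)$. Also, the $t$-slope of $q$ has derivative $-\gamma$ with respect to $p$. This proves (4.2) in that case.

In general, $\kappa$ is continuous on $[0,\infty)^2\times(0,1)$. If several rulings pass through $x$, then $a=b=0$ on each of them. So the right side of (4.2) is a well-defined continuous function of $x$. Now subtract $\varepsilon y^2$ from $h$ and $u$, and let $\varepsilon\downarrow0$. The perturbed rulings accumulate only at rulings of $r_\eta$. So the perturbed functions converge locally uniformly to $r_\eta$, and their Hessians converge locally uniformly to the right side of (4.2). This proves the claim.

Because $\kappa\le\min(a/(1-\lambda),b/\lambda)$, these Hessians are bounded on bounded sets, uniformly in $\eta$. They also have limits as $x\to(y_0,0)$ with $y_0\in(y_-,y_+)$. If $h''(y_0)=0$, then $\kappa\to0$. Otherwise (4.1) gives $b>0$, the ruling from $(y_0,0)$ is unique, and both $\kappa$ and $\gamma$ converge.

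Across $t=\eta$, the function $r_\eta$ is continuous, and $\partial_tr_\eta$ jumps by a continuous amount $j(y,\eta)$. So the distributional Hessian of $H$ is
$$\int\nabla^2r_\eta(y,t)\,\nu(\eta)\,d\eta+j(y,t)\nu(t)\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
By dominated convergence, this is continuous up to $t=0$. ∎

We will use one more observation. Suppose that $F$ is concave on a convex set $V$, that $r_\eta\le F$ on $V$, and that equality holds where $t\ge\eta$. Comparing one-sided derivatives at $t=\eta$ shows that $r_\eta$ is concave on $V$. If this holds for all $\eta$, then
$$H\text{ is concave on }V,\text{ and }H\le F\text{ on }V.\tag{4.3}$$

### 4.2. A necessary and sufficient condition

**Theorem 4.2.** *Let $f$ be continuous and concave on a convex polygon $P$. Then $f$ is $C^2$-smoothable if and only if the following hold.*

1. *$f$ is $C^2$ in the interior, and its restriction to each open edge is $C^2$.*
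2. *$f$ is additive at each vertex.*
3. *Whenever $f$ is affine on a segment $[z,w]$, with $z\in\partial P$ and $w\in\operatorname{int}P$, we have, as $x\to z$ along $\partial P$,*
$$T_wf(x)-f(x)=\begin{cases}O(|x-z|^2),&\text{if }\nabla^2f(w)\ne0;\\ o(|x-z|^2),&\text{if }\nabla^2f(w)=0.\end{cases}$$

*Proof of necessity.* Each point of an open face has a neighborhood in that face that lies in $E_\delta$ for small $\delta$. This gives condition 1, and Proposition 2.1 gives condition 2.

For condition 3, take a $C^2$ smoothing $g$ that equals $f$ at $z$ and near $w$. The convex function $D:=T_wf-g$ satisfies $D\ge T_wf-f\ge0$, and it vanishes on $[z,w]$. So $\nabla D=0$ on $(z,w]$, and hence at $z$. Thus $D(x)=O(|x-z|^2)$. If $\nabla^2f(w)=0$, then for $0<\lambda\le1$,
$$0\le D((1-\lambda)z+\lambda(w+d))\le\lambda D(w+d)=o(|d|^2).$$
So $\nabla^2D=0$ on $(z,w]$, and hence at $z$. Thus $D(x)=o(|x-z|^2)$.

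*Proof of sufficiency.* Directional derivatives of $f$ are superadditive. At a point $z$ of an open edge with direction $e$, we have $f'(z;-e)=-f'(z;e)$. So $f'(z;d+se)=f'(z;d)+sf'(z;e)$ for all real $s$, and $f$ is additive at $z$. Thus $f$ is additive everywhere, and §2.2 applies.

Fix $\delta$ so small that $E:=E_\delta$ meets each open edge $e$. The intersection is a compact interval $I_e$. Write $R:=R_\delta$; in this proof, leaves are the leaves for $\delta$. We construct, on a neighborhood of $R$ in $P$, a locally concave $C^2$ function that is at most $f$ and whose tangent planes at points of $R$ majorize $f$ on $E$. Because $R_{2\delta}\subseteq R$, Lemmas 3.6, 2.4 and 3.2, with $X=P$, then give a $2\delta$-smoothing.

Let $\mathcal K$ be the class of continuous concave $F\le f$ on $P$ with $F=f$ on $R$. A member of $\mathcal K$ has the required properties wherever it is $C^2$.

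**Step 1: adding curvature off $R$.** For $x\in P\setminus R$, take $\ell$ from Lemma 2.4. For small $\varepsilon$, the function $B:=m_\varepsilon(f,\ell-\varepsilon|\cdot|^2)$ lies in $\mathcal K$ and is $C^2$ on open faces. It equals $f$ near $R$, and it equals $\ell-\varepsilon|\cdot|^2<f$ near $x$. Countably many of these neighborhoods cover $P\setminus R$. Let $B_j$ be the corresponding functions, and put
$$f_1:=f-\sum_j\alpha_j(f-B_j).$$
Choose $\alpha_j>0$ so small that $\sum\alpha_j<1$, the series converges in $C^2$ on compact subsets of open faces, and
$$0\le f-f_1\le\operatorname{dist}(\cdot,R)^3.\tag{4.4}$$
Then $f_1\in\mathcal K$ is $C^2$ on open faces. Off $R$, it is less than $f$, and its Hessian along each open face is negative definite. On $R$, it has the same directional derivatives as $f$.

**Step 2: vertices whose leaves lie in $\partial P$.** Let $L\subseteq\partial P$ be a leaf that contains a vertex. Let $\Psi$ be the smallest face containing $L$, and put $t:=t_\Psi$. Take $\ell_0$ from Lemma 2.3(b). Choose $\varepsilon>0$ so that $\ell_0-4\varepsilon t\ge f$ on $E$, and hence on $R$. Put $\ell:=\ell_0-2\varepsilon t$, and replace $f_1$ by
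$$t\,m_\varepsilon(f_1/t,\ \ell/t).\tag{4.5}$$
Where $t=0$, this means $\min(f_1,\ell)=f_1$. The perspective of $m_\varepsilon$ is concave, and it is nondecreasing in the two arguments of $m_\varepsilon$. So (4.5) is continuous, concave and at most $f_1$.

Near $R\setminus L$ we have $\ell-f_1>\varepsilon t$, so (4.5) equals $f_1$ there. In particular, it lies in $\mathcal K$. If $L$ contains a neighborhood of $z$ in $\Psi$, then Lemma 2.2, applied to $f_1$, gives $f_1\ge\ell+\varepsilon t$ near $z$. So (4.5) equals $\ell$ near $z$.

Make this replacement successively for all such leaves, and call the result $f_2\in\mathcal K$. Near any point of $R$, at most one replacement has an effect. The function $f_2$ is affine near every vertex whose leaf lies in $\partial P$. It also has the following property.

$(*)$ If $v$ is a vertex of the edge $e$, and the leaf of $v$ meets $I_e$, then $f_2$ is affine near each point strictly between $v$ and $I_e$.

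If that leaf lies in $e$, we have just shown this. Otherwise the leaf is two-dimensional, and it is a neighborhood of the point in $P$.

**Step 3: edges.** Fix an edge $e$. Use coordinates $(y,t)$ with $t=t_e$, and write $I:=I_e$. Choose $J=[y_-,y_+]$ slightly larger than $I$ at both ends. Then choose $\eta_2$ small, and put $\eta_1:=\eta_2/2$ and $Q:=J\times[0,\eta_2]$. We can arrange that

- $Q\setminus e\subseteq\operatorname{int}P$, and $E$ has no point with $0<t\le\eta_2$;
- locally on $Q$, the function $f_2$ is either $f_1$ or a single expression (4.5) with $\Psi=e$.

Apply §4.1 with $h:=f_2(\cdot,0)=f_1(\cdot,0)$ on $J$ and with $u:=f_2$.

There are two cases at the left end of $Q$, and symmetric ones at the right end. Let $v$ be the left vertex of $e$.

- *The leaf of $v$ meets $I$.* By $(*)$, for small $\eta_2$, the function $f_2$ is affine near the left side of $Q$. Vertical segments there are rulings, so $H=f_2$ near that side. By Lemma 4.1(a), no ruling through a point of $Q$ has slope greater than $h'(y_-)=u_y(y_-,\eta)$.
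- *The leaf of $v$ misses $I$.* The open segment between $v$ and $I$ misses $R$, so Step 1 gives $h'(y_-)>\max_Ih'$. The concave functions $f_2(\cdot,\eta)$ converge to $f_2(\cdot,0)$ as $\eta\to0$. So for small $\eta_2$, also $u_y(y_-,\eta)>\max_Ih'$.

The extreme points of a leaf $L$ lie in $E$. So its part with $t\le\eta_2$ lies within $O(\eta_2)$ of $L\cap e$, uniformly in $L$. Hence, for small $\eta_2$, every leaf $L$ that meets $Q$ also meets $I$. If $L\not\subseteq e$, then it either misses or contains each vertical side of $Q$. In that case, $L\cap Q\cap\{t\le\eta\}$ is a possibly degenerate trapezoid with bases on $t=0$ and $t=\eta$. Every segment joining the bases is a ruling, because one affine function supports $f_2$ at both ends. In all cases, therefore, $p_\eta(x)\in h'(I)$ for $x\in R\cap Q$ with $t\le\eta$.

By the continuity of $p_\eta$ and the two cases above, rulings through points of $Q$ near $R$ have both ends in $Q$. By concavity, $r_\eta\le f_2$ along them. So (4.3) shows that near $R\cap Q$, the function $H$ is locally concave and at most $f$.

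Next, let $q$ be the tangent plane along such a ruling, and let $w$ be its upper end. Then $q\ge f_2$ on $e$. The difference $q-T_wf_2$ is a multiple of $t-\eta$, and it is nonpositive on the ruling. So $q\ge T_wf_2\ge f_2$ where $t\ge\eta$. Thus $q\ge f$ on $E$. Tangent planes of $f_2$ have the same property. By averaging, so does $T_xH$ for $x\in R\cap Q$.

It remains to check (4.1). Suppose that a ruling of slope $p$ has $u_{yy}(w)=0$ at its upper end $w$. Then $w\in Q$. Differentiating (4.5) twice in $y$, where it applies, leaves two possibilities.

- *Expression (4.5) applies, and the partial derivative of $m_\varepsilon$ in its first argument vanishes.* Then $p$ is the $y$-slope of $\ell$. As $h$ has this slope on a nontrivial interval, $h''(y_0)=0$.
- *$\partial_{yy}f_1(w)=0$.* Then $w\in R$ by Step 1, and $f_2=f_1$ near $w$. As $f_1\le f$ with equality at $w$, we get $f_y(w)=p$ and $f_{yy}(w)=0$. The leaf of $w$ contains a point $z\in E\cap e$. So the semidefinite form $\nabla^2f(w)$ also vanishes in the direction $z-w$, and hence $\nabla^2f(w)=0$. On $e$, the function $T_wf$ supports $f_1$ at $z$ with slope $p$, so it also touches $f_1$ at $(y_0,0)$. If $z\ne(y_0,0)$, then $h$ is affine on one side of $y_0$, so $h''(y_0)=0$. If $z=(y_0,0)$, then condition 3 and (4.4) give $h''(y_0)=0$.

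So $H$ is $C^2$ by Lemma 4.1(c).

**Step 4: the remaining vertices.** Let the leaf $L$ of a vertex $v$ meet $\operatorname{int}P$. We use §4.1 with an artificial edge through $v$.

The function $\tau_v$ is affine, and it equals $T_wf$ for $w\in L\cap\operatorname{int}P$. Subtracting it, we may assume that $\tau_v=0$. Choose affine coordinates and $\eta_2<1$ so that $v=(0,0)$, and so that
$$\Delta:=P\cap\{t\le\eta_2\}=\{|y|\le t\le\eta_2\}$$
contains no other point of $E$. Within $\Delta$, the set $R$ coincides with $L$, and it is a cone $\{c_-t\le y\le c_+t\}$. We have $f_1=0$ on this cone and $f_1<0$ elsewhere in $\Delta$. Take $u:=f_1$ and $\eta_1$ close to $\eta_2$. We describe $J$ and $h$ for $y\ge0$; the other side is symmetric.

If $c_+=1$, then $L$ is two-dimensional and contains part of the edge $y=t$. Extend $u$ by zero across that edge, and take $y_+:=1$ and $h:=0$ on $[0,1]$.

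If $c_+<1$, choose $y_+$ with $\max(0,c_+\eta_2)<y_+<\eta_1$. Put
$$\beta:=\frac{\eta_2}{\eta_1-y_+},\qquad\omega(y):=-2f_1(\beta y,\beta y)>0\quad(\text{small }y>0).$$
We choose a concave $h$ with $h(0)=h'(0)=0$, with $h'<0$ on $(0,y_+]$, and with $h\le-\omega$ near $0$. There are two cases.

- *$\nabla^2f\ne0$ throughout $L\cap\operatorname{int}P$.* Then $L$ is a segment. By condition 3 and (4.4), $\omega(y)=O(y^2)$. Take $h:=-My^2$, with the same large $M$ on both sides.
- *$\nabla^2f$ vanishes somewhere on $L\cap\operatorname{int}P$.* Then $\omega(y)=o(y^2)$. Choose a continuous nondecreasing $\mu$ with $\mu(0)=0$ and $\mu(y/2)\ge\omega(y)/y^2$ for small $y>0$. Take $h'':=-8\mu$. Then $-h(y)\ge y^2\mu(y/2)\ge\omega(y)$ near $0$.

The two sides fit together to a $C^2$ function, because $h''(0)=0$ on both sides except in the first of these cases.

We check (4.1). A ruling with $y_0\ne0$ and $h''(y_0)<0$ has nonzero slope. Its upper end therefore lies in $\operatorname{int}P\setminus R$ or has $y_1\notin J$, and so $u_{yy}<0$ there. If $y_0=0$ and $h''(0)<0$, then the upper end $w$ lies in $L$, and $\nabla^2f(w)\ne0$. This Hessian vanishes in the direction of $L$. So $u_{yy}(w)\le f_{yy}(w)<0$.

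Radial segments of $L$ are rulings of slope $0$. So $T_xH=0\ge f$ for $x\in L\cap\Delta$. For $x\in\Delta$ near $L$ with $t\le\eta$, the slope $p:=p_\eta(x)$ is small, uniformly in $\eta$. We show that $r_\eta(x)\le f_1(x)$.

If $p=0$, then the ruling joins a zero of $h$ to a zero of $u$. Its part in $P$ then lies in $L$, and both functions vanish at $x$.

If $p<0$, then $c_+<1$ by Lemma 4.1(a). Moreover, $y_0>0$ is small, and $c_+\eta<y_1<y_+$. The ruling enters $P$ at a point $x'=(\lambda'\eta,\lambda'\eta)$, where
$$\lambda'=\frac{y_0}{y_0+\eta-y_1}\le\frac12,\qquad\lambda'\eta\le\beta y_0.$$
As $u\le0$, and $f_1$ decreases along this edge,
$$r_\eta(x')\le\tfrac12h(y_0)\le f_1(\beta y_0,\beta y_0)\le f_1(x').$$
Along the ruling, $r_\eta$ is affine, and it equals $f_1$ at the upper end. So $r_\eta(x)\le f_1(x)$ by concavity. The case $p>0$ is symmetric.

By Lemma 4.1(c) and (4.3), $H$ has the required properties near $L\cap\Delta$.

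**Step 5: assembly.** Take the rectangles $Q$ and the triangles $\Delta$ small enough to be pairwise disjoint. Near $R$, use the corresponding function $H$ on each of these pieces, and use $f_2$ elsewhere. The definitions agree near each point of $R$ on the boundary of a piece relative to $P$. Every point of $R$ outside the pieces is an interior point, a vertex from Step 2, or a point covered by $(*)$. So $f_2$ is $C^2$ near it. This completes the construction. ∎

### 4.3. Role of the curvature condition

When $z$ lies in an open edge, the $O$-bound in condition 3 follows from condition 1. The $o$-bound then says that the second derivative of $f$ along the edge vanishes at $z$. Our first example shows that condition 3 tolerates severe singularities at the end of a flat.

**Example 4.3.** Let $f(y,t):=-y^2/(1+\sqrt t)$ on $[-1,1]\times[0,1]$. This function is concave, and its only nontrivial flat is the segment $y=0$. Its inward derivative on the bottom edge is $+\infty$ everywhere except at the end of that segment. Conditions 1 and 2 hold. On the interior part of the flat, $f_{yy}\neq0$, so condition 3 holds too. Hence $f$ is $C^2$-smoothable. ◇

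The next two examples show that neither part of condition 3 can be dropped.

**Example 4.4.** Let $f(y,t):=-y^2/\sqrt t$ on $\{|y|\le t\le1\}$, with $f(0,0):=0$. This function is concave, $C^1$ on the triangle, and analytic away from the origin. So conditions 1 and 2 hold. It vanishes on the segment $y=0$, but it equals $-t^{3/2}$ on the two edges at the origin. Hence it is not $C^2$-smoothable. ◇

**Example 4.5.** Let $k\ge1$ be odd, and let $P:=[-1,1]\times[0,1]$. Let $\zeta(y,t)$ be the real root of $\zeta^3+t\zeta=y$, and put
$$f:=-\frac{\zeta^{3k+3}}{k+1}-\frac{t\,\zeta^{3k+1}}{3k+1}.$$
This function is semialgebraic, and it is analytic away from the origin. As $f(y,0)=-y^{k+1}/(k+1)$, it is analytic on every open face. It is concave, because
$$\nabla^2f=-\frac{3k\,\zeta^{3k-1}}{3\zeta^2+t}\begin{pmatrix}1&-\zeta\\-\zeta&\zeta^2\end{pmatrix}.$$

We have $f(\lambda^3y,\lambda^2t)=\lambda^{3k+3}f(y,t)$. So all derivatives of order at most $k$ tend to $0$ at the origin, and $f$ is its own $C^k$ smoothing. However, away from the origin, $\partial_y^{k+1}f$ equals $-k!$ on $\{t=0\}$ and $0$ on $\{y=0\}$. So $f$ is not $C^{k+1}$ near the origin.

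Finally, $f$ is affine on each segment on which $\zeta$ is constant. For $|\zeta|\le\frac12$ and small $\delta$, both ends of the segment lie in $E_\delta$. These segments cover a neighborhood of the origin in $P$, so every $\delta$-smoothing equals $f$ there. Hence $f$ is $C^k$-smoothable but not $C^{k+1}$-smoothable. For $k=1$, the requirement of Theorem 4.2 that fails is the $o$-bound. ◇

## 5. Conclusions

For continuous concave functions on polygons, Theorem 4.2 settles whether $C^2$ virtuous smoothings, in the sense of Definition 1.1, exist for every $\delta$. For a library function that is $C^2$ on open faces, the test involves directional derivatives at the vertices, the Hessian along flats that reach the boundary, and univariate expansions along the edges.

In higher dimensions, or for more derivatives, Theorem 3.7 reduces global smoothability to additivity and a separate question at each flat. We have not made condition (F) explicit in that generality. Example 4.5 shows that it involves obstructions of arbitrarily high order. We have also not shown that the smoothings of Theorem 4.2 can be chosen global, nor estimated their derivatives in terms of $\delta$. Such estimates would be needed for use in a solver.

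## References

1. D. Azagra, Global and fine approximation of convex functions, *Proc. London Math. Soc.* 107 (2013), 799–824.
2. D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proc. London Math. Soc.* 114 (2017), 133–158.
3. D. Azagra and C. Mudarra, Smooth convex extensions of convex functions, *Calc. Var. Partial Differential Equations* 58 (2019); arXiv:1501.05226.
4. C. D'Ambrosio, M. Fampa, J. Lee and S. Vigerske, On a nonconvex MINLP formulation of the Euclidean Steiner tree problem in $n$-space, in *Experimental Algorithms*, LNCS 9125, Springer, 2015, 122–133.
5. M. K. Drake, Finiteness principles for smooth convex functions, arXiv:2402.16232.
6. M. Ghomi, The problem of optimal smoothing for convex functions, *Proc. Amer. Math. Soc.* 130 (2002), 2255–2259.
7. E. Hopf, Generalized solutions of non-linear equations of first order, *J. Math. Mech.* 14 (1965), 951–973.
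8. C. O. Kiselman, Smoothness of vector sums of plane convex sets, *Math. Scand.* 60 (1987), 239–252.
9. J. Lee and D. Skipper, Virtuous smoothing for global optimization, *J. Global Optim.* 69 (2017), 677–697.
10. C. Mudarra, The sharp Whitney extension theorem for convex $C^1$ Lipschitz functions, arXiv:2602.05642.
11. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
12. L. Xu, J. Lee and D. Skipper, More virtuous smoothing, *SIAM J. Optim.* 29 (2019); arXiv:1802.09112.
13. M. Yan, Extension of convex function, *J. Convex Anal.* 21 (2014); arXiv:1207.0944.
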